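# Semi-Blind Inference of Entirely Hidden Communities: Algorithms and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether a community can be found from graph signals when none of its nodes is observed. We adopt the semi-blind setting of Wai, Eldar, Ozdaglar and Scaglione: low-pass signals are recorded on $n$ nodes, whose links to the $M$ hidden nodes are known. The hidden nodes form $q$ planted communities, and the known links are independent of these communities. We prove that almost all hidden nodes can nevertheless be classified once $n$ exceeds $n^\star=M\log q/((q-1)\log\theta)$, where $\theta^2\to\infty$ is the signal-to-noise ratio of the graph. This is a vanishing fraction of the nodes. The result holds for binary and for Gaussian-weighted graphs. For the latter we prove a matching converse: below $n^\star$, no estimator beats random guessing under isotropic excitation, whatever the filter and the number of signals. We also give a polynomial-time method that needs $O(M\log q/q)$ observed nodes.**

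***Index Terms*—Community detection, graph signal processing, hidden nodes, pooled data, phase transition.**

## I. Introduction

The nodes on which network data are recorded are seldom a fair sample of the network. A firm can monitor its staff and list their outside contacts, but the groups that those contacts form may contain no employee. One would still like to find these groups.

Blind community inference recovers communities from graph signals without learning the edges [2], [3]. Wai, Eldar, Ozdaglar and Scaglione [1] extended it to partially observed signals, and the example of the firm is theirs. Their semi-blind task (Task B) is to cluster the hidden nodes as well, given the hidden-to-observed block of the normalized adjacency matrix. They use a Nyström extension, which places a hidden node at a weighted sum of the spectral coordinates of its observed neighbors. Their guarantee assumes uniform sampling, so that every community is represented. For the blind task they note that representation is necessary.

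We ask whether it is necessary for the semi-blind task. Consider the extreme case of a planted partition model in which one community is observed and all the others are hidden. Every edge that touches an observed node is then independent of the hidden partition. Knowing all these edges and all the observed labels is therefore useless.

The signals contain more. On the observed nodes, the eigenvectors that separate the hidden communities vanish in the population model. In the actual graph they have small fluctuations, which are usually treated as error. These fluctuations record how strongly each observed node happens to be linked to each hidden community. Since the links are known, they are linear measurements of the hidden partition. We obtain three results.

- *(Recovery)* Above the threshold $n^\star=o(M)$, the leading eigenvectors of the observed covariance and the known block determine almost all hidden labels. The filter is unknown, and the excitation may have low rank.
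- *(Computation)* A polynomial-time method succeeds when $n/M$ exceeds an explicit constant $\tau_q\le1/2$.
- *(Limits)* For weighted graphs, recovery below $n^\star$ is no better than guessing, even from the exact covariances of all filters at once. In the same model, the Nyström extension is no better than guessing whenever $n=o(M)$.

To our knowledge, this problem has not been studied. Later work on partial observations tests whether signals are low-pass [4]. Methods that cluster from sampled or aggregated edges [5]–[7] require the recorded edges or counts to distinguish the communities.

The closest mathematical results concern coin weighing [8] and pooled data, where each test reports the label counts in a known pool. The noiseless threshold is due to El Alaoui *et al.* [9] and Scarlett and Cevher [10]. Random noise is treated in [10] and adversarial noise in [11]. Our counting over overlap matrices follows [9], and our "all-or-nothing" conclusion is in the spirit of [12], [13]. These results do not apply directly. Here the counts are seen only through a subspace, the error depends on the pools and the labels, and a converse must cover everything else that the signals reveal.

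Section II gives the model, Section III the methods and Section IV the limits. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$. The *angle* between subspaces is $\|P_{\mathcal U}-P_{\mathcal U'}\|$. Positive constants $c,C$ may change from line to line. A matrix is *well conditioned* if it has full column rank and singular values in $[c,C]$. "W.h.p." means with probability tending to one.

## II. Graph and Signal Model

### A. Graph and Hidden Communities

The graph has $N=n+M$ nodes and $K=q+1$ communities, with $q\ge2$. One community consists of the $n$ observed nodes. The $M$ hidden nodes are split uniformly at random into $\mathcal C_1,\dots,\mathcal C_q$, each of size $M/q$.

Let $X\in\{0,1\}^{M\times q}$ be the hidden membership matrix and $\Omega$ the set of its possible values. A tilde denotes centering: $\tilde X=X-\frac1q\mathbf 1\mathbf 1^\top$. Let $Z\in\{0,1\}^{N\times K}$ be the full membership matrix. Given $Z$, the symmetric adjacency matrix $A$ has mean
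$$\bar A=b\mathbf 1\mathbf 1^\top+(a-b)ZZ^\top .$$
Loops are allowed. We treat two cases.

*Case 1. Binary graph.* The entries $A_{ij}$, $i\le j$, are independent Bernoulli variables, with $a\le1/2$ and $bN\ge2\log N$. Put $s=\sqrt a$.

*Case 2. Weighted graph.* Here $A=\bar A+sG$. The entries $G_{ij}$, $i\le j$, are independent centered Gaussians, with variance $1$ off the diagonal and $2$ on it. We take $s\le b/(3\sqrt{\log N})$, so all weights are positive w.h.p.

Define
$$\theta=\frac{(a-b)\sqrt M}{s},\qquad \alpha^\star=\frac{\log q}{q-1},\qquad n^\star=\frac{\alpha^\star M}{\log\theta}.\tag{1}$$
The following is in force throughout.

*Assumption 1:* As $M\to\infty$, $q$ is fixed, $n=O(M)$, $a>b\ge ca$, $\theta\to\infty$ and $\theta\le N$.

### B. Observed Signals

Let $D=\mathrm{Diag}(A\mathbf 1)$ and $S=D^{-1/2}AD^{-1/2}$, so that $I-S$ is the normalized Laplacian. Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $S$, and let $V_K$ hold its $K$ leading eigenvectors. Subscripts $o,h$ select observed or hidden rows, and double subscripts select blocks. The diagonal blocks of $D$ are $D_o,D_h$.

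As in [1], we record
$$y^{(\ell)}=\big[h(S)x^{(\ell)}+e^{(\ell)}\big]_o,\qquad \ell=1,\dots,m,$$
where the filter $h$ is unknown, the centered excitation $x^{(\ell)}$ has covariance $\Sigma_x$, and $e^{(\ell)}$ is noise. Let $\bar\Sigma=[h(S)\Sigma_xh(S)]_{oo}$. Let $\hat\Sigma$ be the sample covariance, and let $\hat Q$ hold its $K$ leading eigenvectors. With $h_*=\min_{j\le K}|h(\mu_j)|$, put
$$\eta_K=\max_{j>K}\frac{|h(\mu_j)|}{h_*},\qquad \kappa=\frac{\lambda_{\min}(V_K^\top\Sigma_xV_K)}{\|\Sigma_x\|},\qquad \xi=\min_{t\in\mathbb R}\frac{\|\hat\Sigma-\bar\Sigma-tI\|}{h_*^2\|\Sigma_x\|}.$$

*Assumption 2:* W.h.p., $h_*>0$, $\kappa>0$, $\eta_K\le\sqrt\kappa\,\theta^{-2+o(1)}$ and $\xi\le\kappa\,\theta^{-3+o(1)}$.

This is a quantitative form of [1, Assumptions 1 and 2]. It allows excitations of rank $K$. For independent samples with white noise, $\xi\to0$ as $m\to\infty$.

For example, if $h(S)=S^p$ and $n\ge n^\star$, then (5) below gives $\eta_K\le\theta^{-p+o(1)}$. With white excitation, $p=2$ therefore suffices. The diffusion filter $((I+S)/2)^p$ used in [1] qualifies for large enough $p$.

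### C. Inference Problem

Given the signals and $S_{ho}$, we seek a membership matrix $\hat X$ with small error rate
$$\mathrm{err}(\hat X)=1-\frac1M\max_\pi\langle\hat X\pi,X\rangle ,$$
where $\pi$ ranges over permutation matrices. Random guessing gives $1-1/q-o(1)$.

## III. Inference of Hidden Communities

### A. Inference Methods

The Nyström extension uses the hidden rows of the equation $Sv=\mu v$. We use its observed rows,
$$\mu v_o=S_{oo}v_o+S_{oh}v_h .$$
A leading eigenvector is nearly constant on communities. The right side should thus be close to a combination of the columns of $D_o^{-1/2}A_oZ$. Entry $(i,k)$ of $A_oZ$ is the total weight from the observed node $i$ to community $k$.

This first-order approximation is familiar from [14]. We need it for $V_{o,K}$, the observed rows of $V_K$, whose population version has rank one.

*Lemma 1:* Suppose $n\ge n^\star$ and Assumption 2 holds. W.h.p., the angle between $\mathrm{span}(\hat Q)$ and $\mathrm{span}(D_o^{-1/2}A_oZ)$ is at most $\theta^{-1+o(1)}$.

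The proof is in Appendix A. The lemma suggests scoring a candidate $X'\in\Omega$ by
$$f(X')=\big\|(I-\hat Q\hat Q^\top)S_{oh}\tilde X'\big\|_F .\tag{2}$$

> **Algorithm 1: Subspace Decoding.**
> 1. Compute $\hat Q$ from the signals.
> 2. Output a minimizer of $f$ over $\Omega$.

Algorithm 1 is an exhaustive search. To avoid it, we guess the coordinates of each community in the basis $\hat Q$ and relax its indicator to the polytope $\mathcal P=\{x\in[0,1]^M:\mathbf 1^\top x=M/q\}$. Write $\Pi=I-\mathbf 1\mathbf 1^\top/M$.

> **Algorithm 2: Convex Subspace Decoding.**
> 1. Compute $\hat Q$ and $\nu=\|S_{oh}\Pi\|$.
> 2. For each $z\in\nu\mathbb Z^K$ with $\|z\|\le2\nu\sqrt M$, find $x_z\in\mathcal P$ minimizing $\|S_{oh}\Pi x-\hat Qz\|$ to within $\nu$.
> 3. For each tuple $(z_1,\dots,z_q)$, find an element of $\Omega$ nearest to $[x_{z_1},\dots,x_{z_q}]$ in Frobenius norm.
> 4. Output the candidate from step 3 with the smallest $f$.

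Algorithm 2 solves $O(M^{K/2})$ convex quadratic programs and $O(M^{Kq/2})$ assignment problems. It thus runs in polynomial time for fixed $q$. Neither algorithm uses $a$, $b$, the degrees or the filter.

### B. Performance Analysis

*Theorem 1:* Fix $\delta>0$ and let Assumption 2 hold. In both cases, if $n\ge(1+\delta)n^\star$, then the error rate of Algorithm 1 tends to zero in probability.

The proof is in Appendix B. For two hidden communities, $n^\star=M/\log_2\theta$. For binary graphs with $b$ and $a-b$ of order $\log N/N$, it is of order $M/\log\log M$.

For binary graphs with constant $a,b$, we have $n^\star\sim2\alpha^\star M/\log M$. This is the noiseless pooled data threshold [9], [10]. That is, it is the number of nodes needed to identify $X$ if each observed node reported exactly how many neighbors it has in each hidden community.

For a standard Gaussian $g$, let
$$\tau_q=\inf_{t\in\mathbb R}\Big\{\big(1-\tfrac1q\big)\mathbb E(g-t)_+^2+\tfrac1q\mathbb E(g+t)_+^2\Big\}.\tag{3}$$
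The choices $t=0$ and $t=\sqrt{2\log q}$ give $\tau_q\le\min\{1/2,(2\log q+2)/q\}$.

*Theorem 2:* Fix $\delta>0$ and let Assumption 2 hold. In both cases, if $n\ge(\tau_q+\delta)M$, then the error rate of Algorithm 2 tends to zero in probability.

The proof is in Appendix C. The value $1/2$ is the classical threshold for recovering a binary vector under box constraints [15].

## IV. Limits of Semi-Blind Inference

### A. A Converse for All Filters

Algorithm 1 keeps only $K$ eigenvectors of an $n\times n$ covariance matrix. For weighted graphs, nothing it discards can lower the threshold.

Call the excitation *isotropic* if the joint law of $x^{(1)},\dots,x^{(m)}$ is invariant under a common orthogonal transformation. Examples are white Gaussian excitation and the low-rank model of [1, Sec. V], in which $x^{(\ell)}=Bz^{(\ell)}$ for an undisclosed Gaussian matrix $B$.

*Theorem 3:* Consider Case 2 with $n\le(1-\delta)n^\star$ for a fixed $\delta\in(0,1)$. Let $h$ and $m$ be arbitrary. Suppose the excitation is isotropic, and that it, the noise and $(X,A)$ are independent. Then every estimator satisfies
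$$\mathrm{err}(\hat X)\to1-1/q\quad\text{in probability}.$$
This remains true if the estimator is also given $A_{oo}$, $A_{ho}$, $D$, the spectrum of $S$, and the exact matrices $[S^t]_{oo}$ for all $t\ge0$.

The proof is in Appendix D. The data cannot detect rotations of the hidden coordinates that fix the columns of $S_{ho}$. We use this to show that, up to $o(M)$ in relative entropy, the data depend on $X$ only through about $(q-1)n$ numbers rounded to precision $1/\theta$.

By Theorems 1 and 3, the best error rate jumps at $n^\star$ from that of guessing to zero. This happens, for instance, with $h(S)=S^2$, white Gaussian excitation and noise, and enough signals.

### B. Comparison With the Nyström Extension

Algorithm 2 of [1] applies $K$-means to an embedding whose hidden rows have the form $S_{ho}Q$. No choice of $Q$ makes this work near $n^\star$.

*Proposition 1:* Consider Case 2 with $n=o(M)$. Assign each row of $S_{ho}Q$ to the nearest of $K$ centers, breaking ties by index, and give each center a label in $\{1,\dots,q\}$. The smallest error rate over all matrices $Q$, centers and labels tends to $1-1/q$ in probability.

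The proof is in Appendix E.

## V. Conclusion

Semi-blind inference does not require a community to have observed members. A vanishing fraction of outside nodes suffices, and for weighted graphs we identified that fraction with its leading constant. Two questions remain open. Our converse uses Gaussian weights, and we do not claim it for binary graphs. We also do not know a polynomial-time method for $n=o(M)$.

## Appendix A: Proof of Lemma 1

Put $W=A-\bar A$ and $w=s\sqrt M$. Let $d=bN+(a-b)M/q$ be the expected degree of a hidden node. Then $\theta=(a-b)M/w$ and $w/d\le C/\theta$. In Case 1 we also have $w\ge\theta$.

In Appendices A–C, $N/n=O(\log\theta)$. We write $\rho$ for any deterministic quantity of the form $\theta^{-1+o(1)}$, so $\rho$ absorbs constants and powers of $N/n$.

*Step 1: A typical event.* Let $Z_1$ be $Z$ with its columns normalized. W.h.p.,
$$\|W\|\le Cw,\qquad cd\le D_{ii}\le Cd\ \ \forall i,\qquad F:=\tfrac1{\sqrt n}\big[\mathbf 1,\ W_oZ_1/s\big]\text{ is well conditioned}.\tag{4}$$
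The first bound is standard in Case 2. In Case 1 we use [16, Th. 5.2]: independent edges of probability at most $a$, with $aN\ge\log N$, give $\|A-\mathbb EA\|\le C\sqrt{aN}$ w.h.p. Loops add at most $1$. The degree bounds follow from Chernoff's inequality.

For the last claim, the entries of $W_oZ_1/s$ are centered, have variances in $[c,C]$, and have bounded fourth moments. In Case 1 this uses $an\ge c\theta^2/\log\theta\to\infty$. These entries are independent, except that any two in the column of the observed community share one variable $W_{ij}$. Two such entries have covariance $O(1/n)$, and their squares have covariance $\mathrm{Var}(W_{ij}^2)/(s^4n^2)=O(1/n)$. Hence $\mathbb EF^\top F$ is diagonal with entries in $[c,C]$, and each entry of $F^\top F$ has variance $O(1/n)$. Chebyshev's inequality gives the claim.

*Step 2: The full eigenvectors.* The matrix $D^{-1/2}\bar AD^{-1/2}$ is positive semidefinite of rank $K$. Its $K$th eigenvalue is at least $c(a-b)\min(n,M/q)/d$. By Weyl's inequality,
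$$\mu_K\ge\frac{w}{\rho d},\qquad \max_{j>K}|\mu_j|\le\frac{Cw}d.\tag{5}$$
Let $\Lambda=\mathrm{Diag}(\mu_1,\dots,\mu_K)$ and $\Phi=\sqrt d\,D^{-1/2}V_K$, which is well conditioned. Since $SD^{1/2}\mathbf 1=D^{1/2}\mathbf 1$, (5) gives $\mathbf 1\in\mathrm{span}(\Phi)$. The eigenvector equation reads
$$\Phi=D^{-1}A\Phi\Lambda^{-1}=D^{-1}\bar A\Phi\Lambda^{-1}+D^{-1}W\Phi\Lambda^{-1}.\tag{6}$$
The last term has norm at most $\rho$. The term before it is therefore bounded, and equals $dD^{-1}Z_1T$ with $\|T\|\le C$.

The diagonal of $\bar D=\mathrm{Diag}(\bar A\mathbf 1)$ is constant on communities, and
$$\|(D-\bar D)Z_1\|_F\le\frac{\|W\mathbf 1\|}{\sqrt{\min(n,M/q)}}\le\rho d.$$
So $\Phi$ is within $\rho$ of $d\bar D^{-1}Z_1T$, whose columns lie in $\mathrm{span}(Z)$. Thus $\mathrm{span}(\Phi)$ and $\mathrm{span}(Z)$ are at angle at most $\rho$.

*Step 3: Restriction to the observed nodes.* All rows of $\bar A_o$ equal one vector $\bar a^\top$. The matrix $J=I-\mathbf 1\bar a^\top/(\bar a^\top\mathbf 1)$ has norm at most $C$ and maps $\mathrm{span}(\Phi)$ into itself. Let $\Psi_0$ be an orthonormal basis of $\mathrm{span}(Z)\cap\bar a^\perp$, and put $\Psi=JP_{\mathrm{span}(\Phi)}\Psi_0$.

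Then $\|\Psi-\Psi_0\|\le\rho$ and $\bar a^\top\Psi=0$, and $[\mathbf 1/\sqrt N,\Psi]$ is a basis of $\mathrm{span}(\Phi)$. The mean of $A_o$ annihilates both $\Psi$ and $\Psi_0$. Hence $\mathrm{span}(A_o\Phi)$ and $\mathcal U:=\mathrm{span}(A_oZ)$ are spanned, respectively, by
$$E=\Big[\frac{A_o\mathbf 1}{d\sqrt n},\frac{W_o\Psi}{s\sqrt n}\Big],\qquad E_0=\Big[\frac{A_o\mathbf 1}{d\sqrt n},\frac{W_o\Psi_0}{s\sqrt n}\Big].$$
Their common first column is within $\rho$ of $(\bar a^\top\mathbf 1/d)\mathbf 1/\sqrt n$. By (4), $E_0$ is well conditioned, and
$$\mathrm{dist}(\mathbf 1,\mathcal U)\le\rho\sqrt n.\tag{7}$$
Also $\|E-E_0\|\le\rho$, so $E$ is well conditioned and the two spans are at angle at most $\rho$. By (6),
$$V_{o,K}=d^{-1/2}D_o^{-1/2}A_o\Phi\Lambda^{-1}.\tag{8}$$
As $D_o/d$ is well conditioned, $\mathrm{span}(V_{o,K})$ and $D_o^{-1/2}\mathcal U$ are at angle at most $\rho$.

*Step 4: The smallest singular value.* For a unit vector $v$, write $\Phi\Lambda^{-1}v=t\mathbf 1/\sqrt N+\Psi u$. The entries of $\bar A-\mathbf 1\bar a^\top$ have modulus at most $a-b$, so $\|A\Psi\|\le C(a-b)N+Cw\le C\theta w$. Then (6) gives
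$$c\le\|\Phi v\|\le|t|+C\theta(w/d)\|u\|.$$
Combining this with (8) and the conditioning of $E$,
$$\|V_{o,K}v\|\ge c\sqrt{n/N}\,\big(|t|+(w/d)\|u\|\big)\ge\theta^{-1-o(1)}.$$

*Step 5: The covariance.* Rescale so that $h_*=\|\Sigma_x\|=1$. Then $\bar\Sigma=(B_1+B_2)(B_1+B_2)^\top$, where $B_1=V_{o,K}h(\Lambda)V_K^\top\Sigma_x^{1/2}$ and $\|B_2\|\le\eta_K$. By Step 4, the $K$th singular value $\sigma$ of $B_1$ is at least $\sqrt\kappa\,\theta^{-1-o(1)}$. So $\eta_K/\sigma\le\rho$.

The leading $K$-dimensional left singular space of $B_1+B_2$ is therefore at angle at most $\eta_K/(\sigma-\eta_K)\le\rho$ from $\mathrm{span}(V_{o,K})$. The $K$th eigengap of $\bar\Sigma$ is at least $\sigma^2/2$. By the Davis–Kahan theorem, passing to $\hat\Sigma$ adds an angle of at most $C\xi/\sigma^2\le\rho$. ∎

## Appendix B: Proof of Theorem 1

*Step 1: The score.* Put $\Gamma=W_{oh}/w$, $\Delta=\sqrt dD_h^{-1/2}$ and $\Delta_o=\sqrt dD_o^{-1/2}$. The entries of $\Gamma$ are i.i.d. and centered, with variance of order $1/M$. They are independent of $(X,W_{oo})$. On the event (4), $\|\Gamma\|\le C$ and $\|\Delta-I\|_F\le C\|W\mathbf 1\|/d\le C\sqrt Mw/d$.

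For $u\perp\mathbf 1$ we have
$$\frac dwS_{oh}u=\Delta_o(\Gamma u+t\mathbf 1+\omega),\qquad t=\frac bw\mathbf 1^\top(\Delta-I)u,\quad\omega=\Gamma(\Delta-I)u.\tag{9}$$
It follows that $\nu\le Cw/d$. If moreover $u\in[-1,1]^M$, then $|t|\le C$ and $\|\omega\|\le\rho\sqrt n$.

Let $f_0(X')=\|(I-P_{\mathcal U})\Gamma\tilde X'\|_F$. By Lemma 1, (7) and (9), w.h.p. all $X'\in\Omega$ satisfy
$$cf_0(X')-\rho\sqrt n\le\frac dwf(X')\le Cf_0(X')+\rho\sqrt n.\tag{10}$$
Since $w\Gamma\tilde X=A_{oh}\tilde X$, we have $f_0(X)=0$. Hence the output of Algorithm 1 satisfies $f_0(\hat X)\le\rho\sqrt n$.

*Step 2: Counting the competitors.* The overlap $R(X,X')=(q/M)X^\top X'$ is doubly stochastic. For such a matrix $R$, join row $k$ to column $l$ when $R_{kl}>0$, and define
$$r(R)=q-\#\{\text{connected components}\},\qquad H(R)=-\frac1q\sum_{k,l}R_{kl}\log R_{kl}.$$
A component with $j$ rows has $j$ columns. It contributes $j-1$ to $r$ and at most $(j/q)\log j$ to $H$. Since $j\log j/(j-1)$ increases for $j\ge2$,
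$$H(R)\le\alpha^\star r(R).\tag{11}$$

Fix $X$ and a matrix $U\in\mathbb R^{n\times2}$ with $\|U\|\le C$. Call $X'$ *$\varepsilon$-consistent* if $\|\Gamma\|\le C$ and
$$\|\Gamma\tilde X'-\Gamma XT_1-UT_2\|_F\le\varepsilon\sqrt n\tag{12}$$
for some $T_1,T_2$ with entries in $[-N,N]$.

*Lemma 2:* Let $1/\theta\le\varepsilon\to0$, and fix a finite $\alpha>0$ with $\alpha\le\liminf n\log(1/\varepsilon)/M$. Let $\mathcal R$ be a closed set of doubly stochastic matrices. The expected number of $\varepsilon$-consistent $X'$ with $R(X,X')\in\mathcal R$ is at most
$$\exp\Big(M\max_{R\in\mathcal R}\{H(R)-\alpha r(R)\}+o(M)\Big).$$

*Proof:* There are $M^{O(1)}$ possible overlaps, and each overlap $R$ is attained by at most $e^{MH(R)}$ matrices $X'$. Passing to subsequences, assume that the overlap with the largest contribution converges to $R\in\mathcal R$. Put $r=r(R)$. It suffices to bound the probability that one such $X'$ is consistent by $e^{-\alpha rM+o(M)}$. We may assume $r\ge1$.

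Round $T_1,T_2$ to multiples of $N^{-2}$. This leaves $N^{O(1)}$ choices and at most doubles the right side of (12). Fix one choice. Row $i$ of $\Gamma\tilde X'-\Gamma XT_1$ equals $\sum_{k,l}\gamma_{ikl}v_{kl}$, where
$$\gamma_{ikl}=\sum_{j\in\mathcal C_k\cap\mathcal C'_l}\Gamma_{ij},\qquad v_{kl}=e_l-\mathbf 1/q-t_k.$$
Here $\mathcal C'_l$ are the classes of $X'$, $e_l$ is a coordinate vector, and $t_k$ is row $k$ of $T_1$.

Consider the pairs $(k,l)$ with $R_{kl}>0$. The differences $v_{kl}-v_{kl'}=e_l-e_{l'}$ do not depend on $T_1$, and they span a space of dimension $r$. So the matrix with these columns $v_{kl}$ has $r$th singular value at least $c$, uniformly in $T_1$. The Cauchy–Binet formula, applied to its $r$ leading right singular vectors, gives $r$ columns whose smallest singular value is at least $c$.

The corresponding $r$ variables $\gamma_{ikl}$ are independent, and each is a sum of at least $cM$ entries. Each lies in a given interval of length $t$ with probability at most $C(t+1/\theta)$. This is immediate in Case 2. In Case 1 it follows from the Berry–Esseen theorem, as $M\,\mathbb E|\Gamma_{ij}|^3\le1/w\le1/\theta$.

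Condition on the other variables. For $t\ge\varepsilon$, row $i$ of the matrix in (12) then has norm at most $t$ with probability at most $(Ct)^r$.

Put $L=\log(1/\varepsilon)$. If the Frobenius norm is at most $2\varepsilon\sqrt n$, then at least $n(1-1/L)$ rows have norm at most $2\varepsilon\sqrt L$. The rows are independent, so this has probability at most
$$2^n(C\varepsilon\sqrt L)^{rn(1-1/L)}=e^{-(1-o(1))rnL}.\qquad∎$$

*Step 3: Conclusion.* Condition on $X$ and $W_{oo}$, and take $U=[\mathbf 1/\sqrt n,\ W_{oo}\mathbf 1/(sn)]$. Then $F=[U,\sqrt{q/n}\,\Gamma X]$ and $\mathcal U\subseteq\mathrm{span}(F)$. On (4), the coefficients of $P_{\mathcal U}\Gamma\tilde X'$ in the basis $F$ are $O(\sqrt M)$. Hence $f_0(X')\le\varepsilon\sqrt n$ implies that $X'$ is $\varepsilon$-consistent.

By Step 1, this applies to $\hat X$ with $\varepsilon=\max(\rho,1/\theta)$. We may take $\alpha=(1+\delta)\alpha^\star$ in Lemma 2.

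Fix $\beta>0$, and let $\mathcal R$ be the closed set of overlaps with error rate at least $\beta$. It contains no permutation matrix, so $r\ge1$ on $\mathcal R$. By (11), $H-\alpha r\le-\delta\alpha^\star$ there. By Lemma 2, w.h.p. no consistent $X'$ has error rate at least $\beta$. ∎

## Appendix C: Proof of Theorem 2

Fix a hidden community with indicator $x^\star$. Let $\mathcal K$ be the cone of vectors $u\perp\mathbf 1$ that are nonpositive on this community and nonnegative elsewhere. It contains $\mathcal P-x^\star$.

*Lemma 3:* Let $n\ge(\tau_q+\delta)M$, and fix $\beta,C_0>0$. There is $c>0$ such that, w.h.p., $\|\Gamma u+t\mathbf 1\|\ge c\sqrt M$ for all $|t|\le C_0$ and all $u\in\mathcal K\cap[-1,1]^M$ with $\|u\|^2\ge\beta M$.

*Proof:* Let $g$ be a standard Gaussian vector. For unit $u\in\mathcal K$ and any real $t'$,
$$\langle g,u\rangle=\langle g-t'\mathbf 1,u\rangle\le\Big(\sum_{x_j^\star=0}(g_j-t')_+^2+\sum_{x_j^\star=1}(t'-g_j)_+^2\Big)^{1/2}.$$
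So the Gaussian width $w_{\mathcal K}=\mathbb E\sup_u\langle g,u\rangle$ is at most $\sqrt{\tau_qM}$. Gordon's theorem [17] states that a $k\times M$ standard Gaussian matrix $G'$ satisfies $\min_u\|G'u\|\ge\sqrt{k-1}-w_{\mathcal K}-z$ with probability at least $1-e^{-z^2/2}$. Both extrema are over unit $u\in\mathcal K$.

First let $\Gamma$ be Gaussian. Take a set $I$ of rows that omits at most $\delta'M$ rows, where $\delta'\le\delta/2$. Project orthogonally to $\mathbf 1_I$ and apply Gordon's theorem. With probability at least $1-e^{-c_2M}$,
$$\|(\Gamma u+t\mathbf 1)_I\|\ge c_1\|u\|\qquad\text{for all }u\in\mathcal K,\ t\in\mathbb R.$$
The constants do not depend on $\delta'$. For small $\delta'$, a union bound therefore covers all such $I$.

Put $\varphi(z)=z^2/(1+z^2)$ and $\ell(u,t)=\sum_i\varphi((\Gamma u)_i+t)$. Either more than $\delta'M$ coordinates of $\Gamma u+t\mathbf 1$ exceed $1$ in modulus, or the remaining coordinates form an admissible $I$. So there is $c_3>0$ such that, w.h.p., $\ell\ge3c_3M$ for all pairs $(u,t)$ in the lemma. As $\varphi(z)\le z^2$, this settles Case 2.

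For Case 1 we use Lindeberg replacement, as in [18]. Take a net $\mathcal N$ of these pairs, with mesh $\zeta\sqrt M$ in $u$ and $\zeta$ in $t$, such that $\log|\mathcal N|\le C_\zeta M$. The function
$$L_\lambda(\Gamma)=-\lambda^{-1}\log\sum_{(u,t)\in\mathcal N}e^{-\lambda\ell(u,t)}$$
is within $C_\zeta M/\lambda$ of $\min_{\mathcal N}\ell$. Its third derivative in any single entry is at most $C_\lambda$ in modulus, because $|u_j|\le1$ and $\varphi$ has bounded derivatives.

Replace the entries one at a time by Gaussians of the same variance. All third absolute moments are $o(1/M)$, so $\mathbb EL_\lambda$ changes by $o(M)$ in total. For large fixed $\lambda$, this gives $\mathbb E\min_{\mathcal N}\ell\ge2c_3M$.

Changing one row changes $\min_{\mathcal N}\ell$ by at most $1$. By the bounded differences inequality, w.h.p. $\|\Gamma u+t\mathbf 1\|^2\ge c_3M$ on $\mathcal N$. Since $\|\Gamma\|\le C$ and $c_3$ does not depend on $\zeta$, taking $\zeta$ small extends the bound to all pairs. ∎

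Let $z$ be a grid point nearest to $\hat Q^\top S_{oh}\Pi x^\star$. By (10) and $\nu\le Cw/d$, the objective in step 2 of Algorithm 2 is $o(\sqrt Mw/d)$ at $x^\star$, and hence also at $x_z$.

For $u=x_z-x^\star$, (9) then gives $\|\Gamma u+t\mathbf 1\|=o(\sqrt M)$ with $|t|\le C$. Lemma 3 holds for every fixed $\beta$, so $\|u\|^2=o(M)$ w.h.p.

Applying this to all $q$ communities, step 3 produces a candidate with $\|X'-X\|_F^2=o(M)$, and thus $f_0(X')=o(\sqrt n)$. By (10), the output satisfies $f_0(\hat X)\le\varepsilon\sqrt n$ w.h.p., for some deterministic sequence $1/\theta\le\varepsilon\to0$. Now $n\log(1/\varepsilon)/M\to\infty$, so Step 3 of Appendix B completes the proof. ∎

## Appendix D: Proof of Theorem 3

Keep the notation $w,d,\Gamma,\Delta$. Append independent rows to $\Gamma$, with the same law, until it has $n'=\lfloor(1-\delta)n^\star\rfloor=o(M)$ rows.

*Step 1: Conditioning.* Let $\mathcal F$ be generated by $A_{oo}$, $\Gamma$ and $A_{hh}\mathbf 1$. It determines $A_{ho}$, $D$, $S_{oo}$ and $S_{ho}$. Because the hidden communities have equal sizes, $\bar A_{hh}\mathbf 1$ does not depend on $X$. Also, $G_{hh}\mathbf 1$ and $\Pi G_{hh}\Pi$ are jointly Gaussian and uncorrelated. Hence $X$, $\mathcal F$ and $\Pi G_{hh}\Pi$ are independent.

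We condition throughout on the following event in $\mathcal F$, which holds w.h.p.:
$$\|\Gamma\|\le C,\qquad cd\le D_{ii}\le Cd\ \ \forall i,\qquad\|\Delta^2-I\|_F\le C\sqrt M\,w/d.\tag{13}$$
Let $\mathcal E\subset\mathbb R^M$ be spanned by the columns of $\Delta\Gamma^\top$ and the vectors $\Delta\mathbf 1$, $\Delta A_{hh}\mathbf 1$, $\Delta^{-1}\mathbf 1$. It has dimension at most $n'+3$ and contains the columns of $S_{ho}$. We have $dS_{hh}=Y_0+Y$, where
$$Y_0=\Delta(A_{hh}-\Pi A_{hh}\Pi)\Delta,\qquad Y=(a-b)\Delta\tilde X\tilde X^\top\Delta+s\Delta\Pi G_{hh}\Pi\Delta.$$
The matrix $Y_0$ is determined by $\mathcal F$, and its range lies in $\mathcal E$.

Call an orthogonal matrix $O$ *invisible* if it fixes $\mathcal E$ pointwise. Replacing $Y$ by $OYO^\top$ then conjugates $S$ by $\mathrm{Diag}(I,O)$. This preserves $S_{ho}$, the spectrum and every $[S^t]_{oo}$. By isotropy, it also preserves the conditional law of the signals.

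*Step 2: A finite code.* Given $\mathcal F$, fix an orthonormal basis of $\mathcal E$. Define $\chi(X)$ by rounding the following to multiples of $1/\theta$:

- the coordinates of the first $q-1$ columns of $P_{\mathcal E}\Delta\tilde X$ (the last column is minus their sum);
- the entries of the $q\times q$ matrix $(\tilde X^\top\Delta P_{\mathcal E^\perp}\Delta\tilde X)^{1/2}$.

Since $\|\Delta\tilde X\|_F\le C\sqrt M$, a volume bound shows that the number of codes is at most
$$\big(C\theta\sqrt{M/n'}\big)^{(q-1)(n'+3)}N^{O(1)}=e^{(1-\delta)M\log q+o(M)}.\tag{14}$$

Suppose $\chi(X)=\chi(X')$. Take polar decompositions of $P_{\mathcal E^\perp}\Delta\tilde X$ and $P_{\mathcal E^\perp}\Delta\tilde X'$, and match their orthonormal factors within $\mathcal E^\perp$. This gives an invisible $O$ with
$$\|\Delta\tilde X-O\Delta\tilde X'\|_F\le C\sqrt{n'}/\theta.\tag{15}$$
Moreover $\Gamma\Delta O=\Gamma\Delta$, so (13) and (15) give
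$$\|\Gamma(\tilde X-\tilde X')\|_F\le\|\Gamma\Delta^2(\tilde X-\tilde X')\|_F+C\|\Delta^2-I\|_F\le C\sqrt M/\theta.\tag{16}$$

*Step 3: A surrogate model.* Let $X^\circ$ be the first element of $\Omega$ with the same code as $X$, and let $O$ satisfy (15) for $X'=X^\circ$. Let $\Pi'$ project onto $\mathcal H=(\Delta^{-1}\mathbf 1)^\perp$, which is the range of $\Delta\Pi$.

Define $\mathbb P'$ by keeping the law of $(X,\mathcal F)$ and replacing $Y$ with
$$Y'=O\big[(a-b)\Delta\tilde X^\circ\tilde X^{\circ\top}\Delta+s\Pi'G'\Pi'\big]O^\top,$$
where $G'$ is a fresh copy of $G_{hh}$. The data are generated from the resulting $S$, with $h$ extended arbitrarily to $\mathbb R$ if needed. By Step 1, deleting the outer factors $O,O^\top$ does not change their law. Thus, under $\mathbb P'$, the data are independent of $X$ given $\mathcal F$ and $\chi(X)$.

Given $(X,\mathcal F)$, both $Y$ and $Y'$ are nondegenerate Gaussians on the symmetric matrices over $\mathcal H$. Since $O$ preserves $\mathcal H$, the noise in $Y'$ has the law of $s\Pi'G'\Pi'$.

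Let $\lambda_i\in[c,C]$ be the nonzero squared singular values of $\Delta\Pi$. In the basis of its left singular vectors, both noises have independent entries for $i\le j$, with variance ratios $\lambda_i\lambda_j$. Their conditional relative entropy is therefore
$$\frac12\sum_{i\le j}\big(\lambda_i\lambda_j-1-\log(\lambda_i\lambda_j)\big)+\frac{\|\mathbb EY-\mathbb EY'\|_F^2}{4s^2}.$$
By (13), $\sum_i(\lambda_i-1)^2\le\|\Delta^2-I\|_F^2\le Cs^2/a^2$. So the first term is at most $CMs^2/a^2=O(M/\log N)$. By (15), the second is at most $C(a-b)^2Mn'/(s^2\theta^2)=Cn'$. Hence the joint laws of $X$, $\mathcal F$ and the data satisfy
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=o(M).\tag{17}$$

*Step 4: Partitions with the same code are nearly uncorrelated.* Let $\mathcal B=\{X'\in\Omega:\chi(X')=\chi(X)\}$. Fix $\beta\in(0,1-1/q)$, and put
$$\alpha=(1-\delta)\alpha^\star,\qquad\mathcal R=\{R:\mathrm{Tr}\,R\ge1+q\beta^2/2\}.$$
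There is $c_0>0$ such that
$$\max_{\mathcal R}(H-\alpha r)\le\delta\log q-3c_0.\tag{18}$$
For $r\le q-2$ this follows from (11). For $r=q-1$ it holds because $H$ attains its maximum $\log q$ only at the uniform matrix, which lies outside the compact set $\mathcal R$.

By (16), every member of $\mathcal B$ is $\varepsilon$-consistent, with $n'$ rows, $U=0$ and $\varepsilon=\theta^{-1+o(1)}$. Apply Lemma 2, (18) and Markov's inequality. Except with probability $e^{-c_0M+o(M)}$, at most $e^{(\delta\log q-2c_0)M}$ members of $\mathcal B$ have overlap with $X$ in $\mathcal R$.

On the other hand, $X$ is uniform on $\Omega$ given $\mathcal F$, and $|\Omega|=e^{M\log q+o(M)}$. Summing over the codes and using (14),
$$\mathbb P'\big(|\mathcal B|\le e^{(\delta\log q-c_0)M}\big)\le e^{-c_0M+o(M)}.$$
Let $p_2$ be the fraction of pairs in $\mathcal B\times\mathcal B$ whose overlap lies in $\mathcal R$. Given $\mathcal F$ and its code, $X$ is uniform on $\mathcal B$. The two bounds therefore yield
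$$\mathbb E'p_2\le e^{-c_0M+o(M)}.\tag{19}$$

*Step 5: Conclusion.* Under $\mathbb P'$, condition on $\mathcal F$, the code and the estimate $\hat X$. Then $X$ is still uniform on $\mathcal B$. For a permutation $\pi$, let $p_1$ be the fraction of $X'\in\mathcal B$ with $\langle\hat X\pi,\tilde X'\rangle\ge\beta M$.

Since $\|\hat X\|_F=\sqrt M$, the mean of these matrices $\tilde X'$ has norm at least $\beta\sqrt M$. Two independent draws from them thus have expected inner product at least $\beta^2M$. That inner product equals $(M/q)(\mathrm{Tr}\,R-1)$ and is at most $M$. So their overlap lies in $\mathcal R$ with probability at least $\beta^2/2$, which gives $\beta^2p_1^2/2\le p_2$.

Let $\mathcal A=\{\mathrm{err}(\hat X)\le1-1/q-\beta\}$. Summing over $\pi$ and using (19) gives $\mathbb P'(\mathcal A)\le e^{-cM}$. By data processing and (17),
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(\mathcal A))}\to0.$$
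Finally, averaging over $\pi$ shows that $\mathrm{err}(\hat X)\le1-1/q$ always holds. ∎

## Appendix E: Proof of Proposition 1

By Step 1 of Appendix D, $S_{ho}$ is independent of $X$, whatever the value of $n$. Condition on $S_{ho}$.

Whether row $j$ of $S_{ho}Q$ prefers one center to another is an affine inequality in row $j$ of $S_{ho}$, a point of $\mathbb R^n$. By the Sauer–Shelah lemma, half-spaces cut out at most $(eM/(n+1))^{n+1}=e^{o(M)}$ subsets of these $M$ points. Each labeling in the proposition is determined by fewer than $K^2$ such subsets and by the labels of the centers. So there are $e^{o(M)}$ labelings.

The matrix $X$ has the law of i.i.d. uniform labels conditioned on an event of probability $M^{-O(1)}$. By Hoeffding's inequality, a fixed labeling agrees with $X$ on at least $(1/q+\beta)M$ nodes with probability at most $M^{O(1)}e^{-2\beta^2M}$. A union bound completes the proof. ∎
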